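\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\up}[1]{\langle #1\rangle}

\title{The Minimax Regret of Batched Lipschitz Bandits\\ up to Constant Factors, for Every Number of Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
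\noindent We determine the minimax expected regret of Lipschitz bandits on $[0,1]^d$ with zooming dimension $z$, horizon $T$ and $B$ batches, up to a factor that depends on neither $T$ nor $B$. The rate is given by a deterministic recursion. It is attained on a static grid, and the matching lower bound allows adaptive grids. For fixed $B\ge2$ and $z>0$ the rate is $T^{\alpha_B}(\log T)^{\beta_B}$, with explicit positive exponents. For $z=0$ it is $T^{\alpha_B}$, uniformly in $B$. The recursion also gives the batch complexity of regret $\mathcal O(T^{\frac{z+1}{z+2}})$ to every order in the iterated logarithms. When $z=d$, this expansion is $(\log\log T+\log\log\log T+\cdots)/\log(d+2)$.
\end{abstract}

\section{Introduction}

In a Lipschitz bandit problem, a learner repeatedly picks points of a metric space and receives noisy values of an unknown Lipschitz function. When experiments are slow or run in parallel, these values arrive in a few batches. One then wants to know how much regret a given number of batches costs.

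Feng, Huang and Wang \cite{fhw} began the study of this question. On instances of zooming dimension $z$, their A-BLiN algorithm uses $\mathcal O(\log\log T)$ batches and has regret $\mathcal O\big(T^{\frac{z+1}{z+2}}(\log T)^{\frac1{z+2}}\log\log T\big)$. They also showed that $\Omega(\log\log T)$ batches are needed. Their upper and lower bounds on regret differ by logarithmic factors at this number of batches, and by powers of $T$ when the number of batches is fixed.

In this paper we close these gaps for all numbers of batches at once.
\begin{itemize}
\item We define a quantity $\Psi(T,B)$ and prove that the minimax regret with $B$ batches lies within a constant factor of it, for all $T$ and $B$ (Theorem \ref{thm:main}).
\item We compute $\Psi$ in closed form, including the power of $\log T$, until its ratio to $T^{\frac{z+1}{z+2}}$ becomes polylogarithmic (Theorem \ref{thm:closed}).
\item Beyond that point, we find the number of batches needed for a given ratio, up to an additive constant, for ratios as small as any fixed iterate of the logarithm. For a constant ratio we obtain a full asymptotic expansion (Theorem \ref{thm:batches}).
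\end{itemize}
Table \ref{tab} compares the bounds for fixed $B$. There, and throughout,
\[
\eta=\frac{d+1-z}{d+2},\qquad
\alpha_B=\frac{z+1}{z+2-\eta^{B-1}},\qquad
\beta_B=\frac{z+2-\eta^{B-2}}{(d+2)(z+2-\eta^{B-1})}.
\]

\begin{table}[ht]
\centering
\caption{Regret with a fixed number $B\ge2$ of batches}\label{tab}
\begin{tabular}{lll}
\toprule
result & range & regret\\
\midrule
upper bound of \cite{fhw} & $z\le d$ & $\wt{\mathcal O}\big(T^{(z+1+\eta^{B/2-1})/(z+2)}\big)$\\
lower bound of \cite{fhw} & integer $z\le d$ & $\Omega\big(T^{(z+1)/(z+2-(z+2)^{1-B})}\big)$\\
Lyu and Huang \cite{lyu} & $z=d$ & $\wt\Theta(T^{\alpha_B})$\\
this paper & $0<z\le d$ & $\Theta\big(T^{\alpha_B}(\log T)^{\beta_B}\big)$\\
this paper & $z=0$ & $\Theta(T^{\alpha_B})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Settings \& Preliminaries}

We use the model of \cite{fhw}. The arm set is $\A=[0,1]^d$ with the sup norm, and the mean reward $\mu$ is $1$-Lipschitz. Playing $x_t$ returns $\mu(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Fix a maximizer $x^*$, and put $\mu^*=\mu(x^*)$ and $\Delta_x=\mu^*-\mu(x)\le1$. The regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$.

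Let $S(r)=\{x:\Delta_x\le r\}$. The zooming number $N_r$ is the size of a largest packing of $S(16r)$ by disjoint open balls of radius $r/2$. For real $z\in[0,d]$ and $C\ge1$, let
\[
\F=\{\mu \text{ $1$-Lipschitz}:\ N_r\le Cr^{-z}\text{ for all }0<r<1\}.
\]
These are the instances of zooming dimension at most $z$, with constant $C$.

It is convenient to work with the volume $V(r)$ of $S(r)$. A maximal $r$-separated subset of $S(r)$ gives disjoint balls of radius $r/2$ inside $S(16r)$. Conversely, a ball of radius $r/2$ centered in $S(16r)$ lies in $S(17r)$ and has volume at least $(r/2)^d$. Thus
\begin{equation}\label{eq:vol}
V(r)\le(2r)^dN_r,\qquad N_r\le(2/r)^dV(17r)\qquad(0<r<1).
\end{equation}
In particular, every $\mu\in\F$ has $V(r)\le2^dCr^{d-z}$ for all $r>0$.

For $h\in\{1,\frac12,\frac14,\dots\}$, an \emph{$h$-cube} is a dyadic cube of side $h$. Boundaries are assigned so that these cubes form nested partitions of $\A$. We write $\up{x}$ for the least integer power of two that is at least $x$. Logarithms are natural, $L_1=\log T$, and $L_{j+1}=\log L_j$. Constants hidden by $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $d,z,C$ unless stated otherwise.

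\subsection{Batched feedback pattern and our results}

A $B$-batch policy has a grid $0=t_0\le t_1\le\dots\le t_B=T$. Let $\cG_m$ be generated by the policy's random seed and the rewards of the first $m$ batches. The endpoint $t_m$ and all arms of batch $m$ must be $\cG_{m-1}$-measurable. The grid is \emph{static} if it is deterministic. The minimax regret is
\[
\cR(T,B)=\inf_{B\text{-batch policies}}\ \sup_{\mu\in\F}\ \E R(T).
\]

\begin{definition}\label{def}
Let $\ell=1+z\log T$. Given a budget $\Gamma\ge1$, set $r_0=s_0=1$ and $X_0\equiv0$. For $m\ge1$ and $h>0$, set
\[
\tau_m=\frac{\Gamma}{s_{m-1}},\qquad
r_m=\Big(\frac{r_{m-1}^{d-z}}{\tau_m}\Big)^{\frac1{d+2}},\qquad
X_m(h)=\begin{cases}(h/r_m)^{d+2}e^{X_{m-1}(h)},&h\ge r_m,\\0,&h<r_m,\end{cases}
\]
and let $s_m$ be the least $h\in(0,1]$ such that $X_m(h)\ge\ell$ or $h=1$. Finally, define
\[
\Psi(T,B)=\inf\{\Gamma\ge1:\ Ts_{B-1}\le\Gamma\}.
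\]
\end{definition}

The least $h$ exists because $X_m$ is nondecreasing and right-continuous. The definition tracks two different accuracies. The first, $r_m$, is the scale at which the learner knows the near-optimal region after batch $m$. It comes from spreading $\tau_m$ samples over volume $r_{m-1}^{d-z}$. The second, $s_m$, is the accuracy with which the learner can name one good arm, and it limits the length of the next batch. Naming an arm is harder, since a peak of height $h$ can hide in any of about $h^{-z}$ places. With $X/h^2$ samples per candidate, one can discard all but a fraction of roughly $e^{-X}$ of the candidates and concentrate the next batch on the rest. This explains the recursion for $X_m$.

\begin{theorem}\label{thm:main}
Let $z\in[0,d]$ and $C\ge340^d$. There is a constant $c=c(d,z,C)$ such that, for all integers $T,B\ge1$,
\[
c^{-1}\Psi(T,B)\le\cR(T,B)\le c\,\Psi(T,B).
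\]
The upper bound is attained by a deterministic policy that has a static grid and does not use $C$.
\end{theorem}

The condition $C\ge340^d$ only ensures that $\F$ contains our hard instances. The next two theorems come from solving the recursion, and their proofs are in the appendices.

\begin{theorem}\label{thm:closed}
If $B\ge2$ and $\eta^{B-2}\log T\ge4\log\ell$, then $\Psi(T,B)=T^{\alpha_B}(1+z\log T)^{\beta_B}$.
\end{theorem}

For $z=0$ the hypothesis holds for every $B\ge2$. For $z>0$ it holds up to $B=(L_2-L_3)/\log(1/\eta)-\mathcal O(1)$.

To describe larger $B$, let $B^*(T,A)$ be the least $B$ with $\cR(T,B)\le A\,T^{\frac{z+1}{z+2}}$. For $j\ge1$, let $\eta_j$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:eta}
(d-z)x^{-1}+x^{-j}=d+2.
\end{equation}
Put $\kappa_j=1/\log(1/\eta_j)$ and $\kappa_0=0$. On $(0,1)$ the left side of \eqref{eq:eta} decreases in $x$ and increases in $j$. Hence $\eta_1=\eta$ and $\kappa_1<\kappa_2<\cdots$. Evaluating it at $x=\eta^{1/j}$ shows that $\kappa_j\le j\kappa_1$.

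\begin{theorem}\label{thm:batches}
Under the hypotheses of Theorem \ref{thm:main}, there is $A_0=A_0(d,z,C)$ such that the following hold as $T\to\infty$. Here $J\ge1$ is any fixed integer, and the implied constants may depend on $J$.
\begin{enumerate}
\item If $z>0$, then uniformly over $A\ge L_J$,
\[
B^*(T,A)=\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\,(L_{j+1}-\log\log A)_++\mathcal O(1).
\]
\item If $z>0$ and $A\ge A_0$ is fixed, then
\[
B^*(T,A)=\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\,L_{j+1}+\mathcal O(L_{J+2}).
\]
\item If $z=0$, then $B^*(T,A)=\kappa_1(L_2-\log\log A)_++\mathcal O(1)$ uniformly over $A\ge A_0$.
\end{enumerate}
\end{theorem}

Every coefficient in part 2 is positive. For $z=d$, they all equal $1/\log(d+2)$.

Our results concern expected regret, as do the lower bounds of \cite{fhw}; the upper bounds there also hold with high probability. Like A-BLiN, our policy takes $z$ as an input.

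\subsection{Related Works}

Regret bounds in terms of the zooming dimension are due to Kleinberg, Slivkins and Upfal \cite{ksu} and Bubeck et al.\ \cite{bmss}. Potfer and Perchet \cite{pp} give finer instance-dependent bounds. For batched bandits with two arms, Perchet et al.\ \cite{prcs} obtained regret $\mathcal O(\sqrt T)$ with $\mathcal O(\log\log T)$ batches. Gao et al.\ \cite{gao} treated finitely many arms up to logarithmic factors, and Jiang and Ma \cite{jm} studied nonparametric contextual bandits.

Besides \cite{fhw}, two papers are closest to ours. Feng \cite{feng} obtains the regret of A-BLiN, with the same logarithmic factors, in $\mathcal O(\log\log T)$ batches without knowing $z$. Lyu and Huang \cite{lyu} determine the tradeoff between batches and memory for $z=d$, up to logarithmic factors, using static grids.

Several of our tools are borrowed. Repeatedly refining a set of surviving cubes is the method of \cite{fhw}. Candidate lists that shrink at a tower rate come from Agarwal et al.\ \cite{aaak} and Jin et al.\ \cite{jin}, and elimination by rank with summable losses goes back to median elimination \cite{emm}. Our lower bound uses random nested bumps as in \cite{ksu}, comparison with a reference grid as in \cite{gao,fhw}, and the second-moment method for mixtures \cite{is}. What we add is the two-accuracy recursion, together with a way of weighting the batches that makes both bounds lose only a constant, however large $B$ is.

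Section \ref{s:alg} presents the algorithm and Section \ref{s:reg} bounds its regret. Section \ref{s:lb} proves the lower bound.

\section{Algorithm}\label{s:alg}

We begin with two deterministic facts that are used in both bounds.

\begin{lemma}\label{lem:profile}
The numbers $r_m$ and $s_m$ are nonincreasing in $m$ and in $\Gamma$, and $\Gamma^{-1/(z+1)}\le r_m\le s_m\le1$. If $i\ge1$ and $r_i\le h$, then $X_{i+n}(h)\ge2^n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
We have $r_1\le r_0$. If $r_0\ge\dots\ge r_m$, then $X_0\le\dots\le X_m$, so $s_m\le s_{m-1}$ and hence $r_{m+1}\le r_m$. By a similar induction, raising $\Gamma$ lowers $r_m$, raises $X_m$ and lowers $s_m$. Since $X_m$ vanishes below $r_m$, we have $s_m\ge r_m$. Therefore $r_m^{d+2}\ge r_{m-1}^{d+1-z}/\Gamma$, which gives the lower bound by induction. The last claim follows from $X_i(h)\ge1$ and $e^x\ge2x$.
\end{proof}

It follows that $T^{\frac{z+1}{z+2}}\le\Psi(T,B)\le T$, and that $Ts_{B-1}\le\Gamma$ for every $\Gamma>\Psi(T,B)$.

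Batch $m$ will depend on its predecessor and on an earlier batch $\iota(m)$, which may be far away. We need weights that have summable reciprocals and grow by only a constant factor along both kinds of dependence.

\begin{lemma}\label{lem:weights}
Let $\iota$ be any map from $\{0,\dots,M\}$ to itself, and let $\theta>0$, $G=4^{1/\theta}$ and $\Lambda\ge1$. There are weights $w_0,\dots,w_M\ge\Lambda$ such that, whenever the indices are in range,
\[
w_M=\Lambda,\qquad w_{m\pm1}\le Gw_m,\qquad w_{\iota(m)+n}\le G^{|n|+1}w_m,\qquad\sum_mw_m^{-\theta}\le4\Lambda^{-\theta}.
\]
\end{lemma}

\begin{proof}
Take the directed graph with edges $m\to m\pm1$ and $m\to\iota(m)$. Put $w_m=\Lambda G^p$, where $p$ is the distance from $M$ to $m$. At most $3^p$ vertices are at distance $p$, and $\sum_p(3/4)^p=4$.
\end{proof}

\paragraph{Parameters.}
Let $\Gamma=\min\{2\Psi(T,B),T\}$, and let $M$ be the first index with $Ts_M\le\Gamma$. Then $M\le B-1$, and $\tau_i<T$ for $1\le i\le M$. Let $\iota(m)\le m$ be the first index $i$ with $r_i\le s_m$. Apply Lemma \ref{lem:weights} with $\theta=1/2$, so that $G=16$, and with a constant $\Lambda=\Lambda(d)$ chosen after Lemma \ref{lem:slot}.

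The algorithm runs copies $k=0,1,2,\dots$ in parallel. Higher copies are coarser, cheaper and more reliable. For each $0\le m\le M$, copy $k$ has a \emph{narrowing task} and a \emph{tournament}, both labeled $(k,m)$. Put $w_{k,m}=2^kw_m$. Inside either task we abbreviate $w=w_{k,m}$ and $\lambda=w^{1/4}$.

\paragraph{Test Rule.}
A test with parameters $(h,\varepsilon,Y,K)$ takes a list of distinct $h$-cubes, which we identify with their centers. It plays each center $\lceil2Y/(\varepsilon h)^2\rceil$ times and computes the averages $\wh\mu(x)$ of these rewards. Its \emph{shortlist} consists of the $K$ centers with the largest averages, or all of them if there are fewer. Ties are broken by a fixed rule.

If the test belongs to copy $k$ and batch $i$, its \emph{output} consists of the shortlisted centers with $\wh\mu(x)\ge v_{k,i}-2h$. The threshold $v_{k,i}$ is defined below.

\paragraph{Narrowing Rule.}
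Narrowing task $(k,m)$ has $h=\up{wr_m}$. If $h\ge1$, the task is \emph{idle}, and its output is the single cube $\A$. This always happens for $m=0$. Otherwise it runs in batch $m$ the test
\[
\big(h,\ \tfrac1{16},\ \lambda,\ \lceil\lambda h^{-z}\rceil\big)
\]
on the $h$-cubes that meet the output of narrowing task $(k,m-1)$.

\paragraph{Tournament Rule.}
Tournament $(k,m)$ has $h=\up{ws_m}$, and it is idle if $h\ge1$. Otherwise $s_m<1$ and $\iota(m)\ge1$. Write $X_i=X_i(s_m)$. In batch $i=\iota(m)+n$, for $n=0,1,\dots$, the tournament runs the test
\[
\big(h,\ 2^{-n-4},\ \lambda+4X_i,\ \lceil h^{-z}e^{-3X_i}\rceil\big).
\]
For $n=0$, the input consists of the $h$-cubes that meet the output of narrowing task $(k,i-1)$. For $n\ge1$, it is the output of the tournament's previous test.

The tournament stops at its first test with $K=1$. This happens by batch $m$, because $h^{-z}\le T^z\le e^\ell\le e^{X_m}$. The center shortlisted by that test, if there is one, is the \emph{winner}, and its \emph{score} is $\wh\mu(x)-h$. No threshold is applied to the winner.

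Let $v_{k,i}$ be the largest score among tournaments $(k',i)$ with $k'\ge k$, or $-\infty$ if there is none. The \emph{leader} $\wh x_i$ is a winner attaining $v_{0,i}$, or a fixed arm if there is none.

\paragraph{The grid.}
Each test takes its input from a predecessor in the previous batch. Let $h'$ and $K'$ be the predecessor's parameters, with $h'=K'=1$ for an idle narrowing task. Each cube in its output produces at most $p=\max\{1,(h'/h)^d\}$ input cubes. We reserve for the test a \emph{slot} of
\[
\nu=K'p\,\lceil2Y/(\varepsilon h)^2\rceil
\]
rounds. These lengths are deterministic, and only finitely many tasks are not idle.

\begin{algorithm}[ht]
\caption{Narrowing and Tournaments (NaT)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d,z,T,B$. Compute $M$, the weights and the slots.
\FOR{$i=1,\dots,M$}
\STATE Run every test of batch $i$ in its slot. Spend unused rounds on $\wh x_{i-1}$.
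\STATE Observe the rewards. Form the shortlists, and record new winners and scores.
\STATE Compute the thresholds $v_{k,i}$, the leader $\wh x_i$, and the outputs of the tests.
\ENDFOR
\STATE Play $\wh x_M$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis of NaT}\label{s:reg}

We first check that the slots fit in the horizon. We then show that the thresholds are accurate, and deduce that the arms played have small gaps. A narrowing test counts as test number $n=0$ of its task.

\begin{lemma}\label{lem:slot}
If test number $n$ of a task $(k,m)$ runs in batch $i$, then $\nu\le c_d\,(2G)^{-n}w^{-3/2}\tau_i$, where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $d$. Let $\sigma=r_m$ for a narrowing task and $\sigma=s_m$ for a tournament, so that $h\ge w\sigma$.

Suppose $n=0$. Then $r_i\le\sigma\le r_{i-1}$ and $Y\le5\lambda(\sigma/r_i)^{d+2}$. Since $w_{k,i-1}\le G^2w$, we have $r_{i-1}\le h'\lesssim wr_{i-1}$, also when the predecessor is idle. Hence $K'\lesssim\lambda r_{i-1}^{-z}$ and $p\lesssim(r_{i-1}/\sigma)^d$. Multiplying these bounds gives
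\[
\nu\lesssim\lambda^2w^{-2}r_{i-1}^{d-z}r_i^{-d-2}=w^{-3/2}\tau_i.
\]

Suppose $n\ge1$. Then $p=1$ and $K'\ge2$, so $K'\le2\sigma^{-z}e^{-3X_{i-1}}$. Since $\sigma\ge r_{i-1}$, we have $(\sigma/r_{i-1})^{d-z}\le X_{i-1}$, and therefore
\[
\sigma^{-z-2}X_i=\tau_i(\sigma/r_{i-1})^{d-z}e^{X_{i-1}}\le\tau_ie^{2X_{i-1}}.
\]
With $Y\le5\lambda X_i$, this gives $\nu\lesssim4^ne^{-X_{i-1}}\lambda w^{-2}\tau_i$. The claim follows from $X_{i-1}\ge2^{n-1}$.
\end{proof}

The total length of all slots is thus at most $4c_dT\sum_{k,m}w_{k,m}^{-3/2}\le32c_d\Lambda^{-3/2}T$. We fix $\Lambda=\Lambda(d)$ so that this is at most $T$. Then NaT is well defined, and its static grid has at most $M+1\le B$ batches.

Call an input center $x$ of a test \emph{misleading} if $|\wh\mu(x)-\mu(x)|>\varepsilon(h+\Delta_x)$. Put
\[
Z=\sum_{x\text{ misleading}}(1+\Delta_x/h).
\]

\begin{lemma}\label{lem:conc}
Conditionally on the earlier batches, each input center is misleading with probability at most $2e^{-Y}$, and the expectation of $Z$ is $\lesssim h^{-z}e^{-Y}$.
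\end{lemma}

\begin{proof}
By the Gaussian tail bound, $x$ is misleading with probability at most $2\exp(-Y(1+\Delta_x/h)^2)$. For an integer $q\ge1$, an $h$-cube whose center has $\Delta_x\le qh$ lies in $S((q+1)h)$. The number of such cubes is therefore at most
\begin{equation}\label{eq:count}
2^dC(q+1)^dh^{-z}.
\end{equation}
The expectation of $Z$ is at most $2^{d+1}Ch^{-z}\sum_{q\ge1}(q+1)^{d+1}e^{-Yq^2}$, and $Y\ge1$.
\end{proof}

We say that a test \emph{succeeds} in the following cases.
\begin{itemize}
\item A narrowing test succeeds if $\lambda\ge4^dC+1$, if $Z<h^{-z}$, and if the cube containing $x^*$ is not misleading whenever it is in the input.
\item A tournament test succeeds if $Z<K$ and the first input center of smallest gap, if there is one, is not misleading.
\end{itemize}
By Lemma \ref{lem:conc} and Markov's inequality, the failure probabilities are $\lesssim e^{-\lambda}$ and $\lesssim e^{-\lambda-X_i}$ respectively. The case $\lambda<4^dC+1$ is absorbed in the constant. So each task contains a failure with probability $\lesssim e^{-\lambda}\lesssim w^{-2}$, and copy $k$ contains one with probability $\lesssim4^{-k}$.

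Let $k^*$ be the least $k$ such that all tests of all copies $k'\ge k$ succeed. Then
\begin{equation}\label{eq:kstar}
\E\,2^{k^*}\lesssim1.
\end{equation}

\begin{lemma}\label{lem:inv}
In every copy $k\ge k^*$, each narrowing output contains $x^*$, and each tournament that is not idle has a winner with score in $[\mu^*-3h,\mu^*]$.
\end{lemma}

\begin{proof}
If $x$ and $x'$ are not misleading and $\wh\mu(x')\ge\wh\mu(x)$, then
\begin{equation}\label{eq:compare}
h+\Delta_{x'}\le\frac{1+\varepsilon}{1-\varepsilon}(h+\Delta_x).
\end{equation}
The product of these factors over $\varepsilon=2^{-n-4}$, $n\ge0$, is at most $e^{4/15}<4/3$.

We use induction on the batch $i$, for all $k\ge k^*$ together. We also maintain the following: each tournament input contains a center for which $h+\Delta_x$ is at most $3h/2$ times the factors of the tournament's earlier tests. For a first test this holds because the cube containing $x^*$ is in the input.

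Consider a tournament test in batch $i$, and let $x$ be its first input center of smallest gap. The shortlist contains a center $x'$ that is not misleading and has $\wh\mu(x')\ge\wh\mu(x)$. Indeed, either $x$ is shortlisted, or the shortlist has $K>Z$ members. By \eqref{eq:compare}, $x'$ satisfies the bound required of the next input. In particular $\Delta_{x'}\le h$, and so
\[
\mu^*-2h\le\wh\mu(x')\le\mu^*+h.
\]
If $K=1$, then $x'$ is the winner and its score is as claimed. This proves the claim for all scores known after batch $i$, so $v_{k,i}\le\mu^*$. Hence, when $K>1$, the center $x'$ passes the threshold.

Now consider a narrowing test in batch $i$, and let $x$ be the center of the cube containing $x^*$. By \eqref{eq:compare}, every center with average at least $\wh\mu(x)$ is misleading or has gap at most $h$. By \eqref{eq:count}, there are fewer than $(4^dC+1)h^{-z}\le K$ such centers. So $x$ is shortlisted. It passes the threshold because $\wh\mu(x)\ge\mu^*-2h$.
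\end{proof}

The next lemma covers all copies, including those that fail.

\begin{lemma}\label{lem:gap}
The leader satisfies $\E\Delta_{\wh x_i}\lesssim w_is_i$. The output of a test of copy $k$ in batch $i$ satisfies
\[
\E\sum_{x\text{ in the output}}\Delta_x\lesssim K(w_{k,i}s_i+h).
\]
\end{lemma}

\begin{proof}
Let $e_{k,i}=\min\{1,(\mu^*-v_{k,i})_+\}$ and $k'=\max\{k,k^*\}$. Either tournament $(k',i)$ is idle, so that $w_{k',i}s_i>1/2$, or Lemma \ref{lem:inv} applies to it. In both cases $e_{k,i}\le6\cdot2^{k^*}w_{k,i}s_i$. By \eqref{eq:kstar}, $\E e_{k,i}\lesssim w_{k,i}s_i$.

A center that is not misleading satisfies
\begin{equation}\label{eq:score}
\wh\mu(x)-h\le\mu^*-\Delta_x/2.
\end{equation}
If it is in the output, then $\Delta_x\le2e_{k,i}+6h$. The misleading centers contribute at most $hZ$ to the sum, and $\E Z\lesssim K$ by Lemma \ref{lem:conc}. This proves the second claim.

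Let $h_k$ and $Z_k$ refer to the last test of tournament $(k,i)$. By \eqref{eq:score},
\[
\Delta_{\wh x_i}\le2e_{0,i}+\sum_kh_kZ_k,
\]
where the sum is over the tournaments that are not idle. A last test has $K=1$, so Lemma \ref{lem:conc} gives $\E h_kZ_k\lesssim w_{k,i}s_i\exp(-w_{k,i}^{1/4})\lesssim2^{-k}s_i$. The first claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Consider test number $n$ of a task $(k,m)$, run in batch $i$. Each center in its predecessor's output produces at most $p$ input centers, all within distance $\max\{h,h'\}$ of it. We have $h,h'\lesssim ws_{i-1}$ and $w_{k,i-1}\le G^{n+2}w$.

Apply Lemma \ref{lem:gap} to the predecessor and to $\wh x_{i-1}$. For an idle predecessor, use $\Delta_x\le1=h'$ instead. The expected regret in the slot is then
\[
\lesssim\nu\,G^nws_{i-1}\lesssim2^{-n}w^{-1/2}\tau_is_{i-1}=2^{-n}w^{-1/2}\Gamma,
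\]
by Lemma \ref{lem:slot}. The sum over $n$, $k$ and $m$ is $\lesssim\Gamma$ by Lemma \ref{lem:weights}. The last batch costs $\lesssim Tw_Ms_M\le\Lambda\Gamma$. Since $\Gamma\le2\Psi(T,B)$, the proof is complete.
\end{proof}

\section{Lower Bounds}\label{s:lb}

We draw a random instance whose near-optimal region can only be learned scale by scale. We then show that a policy cannot locate this region much faster than $r_m$ predicts. If it lets a batch run much longer than $\tau_m$, it pays for an added peak that it has not yet found.

\subsection{The Hard Instances}

We construct families $\cC_h$ of $h$-cubes, starting from $\cC_1=\{\A\}$. For $h=2^{-k}$ with $k\ge1$, each cube of $\cC_{2h}$ independently selects a uniformly random set of $2^{\lfloor zk\rfloor-\lfloor z(k-1)\rfloor}$ of its $2^d$ children. The selected cubes form $\cC_h$, so $h^{-z}/2\le|\cC_h|\le h^{-z}$.

We also draw a \emph{spine} $Q_1\supset Q_{1/2}\supset\cdots$, by choosing a uniformly random selected child at each step. Given the tree, $Q_h$ is uniform on $\cC_h$.

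For an $h$-cube $Q$, let $D(Q)=\{x\in\A:\dist(x,Q)<2h\}$. For fixed $h$, each point lies in at most $5^d$ of these sets, and each set meets at most $9^d$ of them. Define
\[
\psi_h(x)=\min\Big\{h,\ \big(2h-\dist(x,\textstyle\bigcup\cC_h)\big)_+\Big\},\qquad
\mu=\frac12\sum_h\psi_h,\qquad
\mu_h^+=\mu+\frac12\big(h-\dist(\cdot,Q_h)\big)_+.
\]
We call the last summand the \emph{peak}.

\begin{lemma}\label{lem:inst}
The functions $\mu$ and $\mu_h^+$ belong to $\F$. Under $\mu_h^+$, every arm outside $D(Q_h)$ has gap at least $h/2$.
\end{lemma}

\begin{proof}
If $\psi_{h'}(x)>0$ for some $h'<h$, then $\psi_h(x)=h$. So the sets $\{0<\psi_h<h\}$ are disjoint. At almost every point of any segment, at most one $\psi_h$ therefore has a nonzero derivative along the segment. Hence the partial sums, and $\mu$ itself, are $\frac12$-Lipschitz, and $\mu_h^+$ is $1$-Lipschitz.

The closure of each selected cube contains a point at which all the $\psi_h$ are maximal. Outside $\bigcup_{Q\in\cC_h}D(Q)$, all $\psi_{h'}$ with $h'\le h$ vanish, so the gap under $\mu$ is at least $h$. Taking $r<h\le2r$ gives $V(r)\le h^{-z}(5h)^d\le10^dr^{d-z}$ for $r<1$. This bound is trivial for $r\ge1$. By \eqref{eq:vol}, $N_r\le340^dr^{-z}$.

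The peak raises the maximum by $h/2$. It raises no value by more than $h/2$, and it vanishes outside $D(Q_h)$. So no gap decreases, and the remaining claims follow.
\end{proof}

\subsection{Limits on Locating the Near-Optimal Region}

Fix a $B$-batch policy. An \emph{environment} assigns $\cG_{i-1}$-measurable means to the rewards of each batch $i$. The noise is always standard Gaussian.

\begin{lemma}\label{lem:change}
Let $P$ and $P'$ be the laws under two environments whose means differ by $\delta_t$ in round $t$. If $E\in\cG_m$ and $\sum_{t\le t_m}\delta_t^2\le I$ on $E$, then $P(E)^2\le e^IP'(E)$. If this sum is always at most $I$, then the likelihood ratio $dP/dP'$ on $\cG_m$ has second moment at most $e^I$ under $P'$.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{t\le t_m}\delta_t^2$, and let $\xi_t$ be the noise under $P'$. The likelihood ratio is $\cL=\exp(\sum_{t\le t_m}\delta_t\xi_t-\Sigma/2)$. The variable $\cL^2e^{-\Sigma}$ is the likelihood ratio for the shifts $2\delta_t$, so it has mean one. This gives the second claim, and the first follows by Cauchy--Schwarz.
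\end{proof}

We apply this lemma with the tree and spine fixed. By Jensen's inequality, the bound on $P(E)^2$ survives averaging over them.

Let $\Pr$ be the joint law of the tree, the spine and the play under $\mu$. Let $W_h(u)$ be the number of plays in $D(Q_h)$ at times $t\le u$. Under $\Pr$, the spine and the play are independent given the tree. Thus for deterministic $u$,
\begin{equation}\label{eq:crude}
\E W_h(u)\le2\cdot5^d\,u\,h^z.
\end{equation}
A better bound holds at scales that the policy has not yet resolved.

\begin{lemma}\label{lem:local}
For $1\le m\le B$, dyadic $h,h'\le1$ and $u,y>0$,
\[
\Pr\Big(W_{h'}(t_{m-1})\le h'^{-2},\ \ W_h(t_m\wedge u)>y\,u\,h'^{\,z-d}h^d\Big)\lesssim y^{-1/3}.
\]
\end{lemma}

\begin{proof}
We may assume $y\ge1$. If $h\ge h'$, then $h'^{\,z-d}h^d\ge h^z$, and \eqref{eq:crude} suffices. Let $h<h'$. By \eqref{eq:crude}, the event $W_{h'}(u)>y^{1/3}uh'^{\,z}$ has probability $\lesssim y^{-1/3}$. It remains to bound the probability of
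\[
E=\Big\{W_{h'}(t_{m-1})\le h'^{-2},\ \ W_h(t_m\wedge u)>y^{2/3}(h/h')^d\,W_{h'}(t_m\wedge u)\Big\}.
\]

Define $\mu'$ by the formula for $\mu$, with all strict descendants of $Q_{h'}$ deleted from the families. Let $\Pr'$ be the joint law when rewards come from $\mu'$. Under $\Pr'$, given $Q_{h'}$ and the play, $Q_h$ is uniform among all $(h'/h)^d$ subcubes of $Q_{h'}$. Their neighborhoods lie in $D(Q_{h'})$ and overlap at most $5^d$ times. Markov's inequality gives $\Pr'(E)\le5^dy^{-2/3}$.

The function $|\mu-\mu'|$ is at most $h'$ and vanishes outside $D(Q_{h'})$. For a fixed spine, $E\in\cG_{m-1}$. Lemma \ref{lem:change} now gives $\Pr(E)^2\le e\,\Pr'(E)$.
\end{proof}

\subsection{The Lower Bound for Adaptive Grids}

The functions $-\|x-x_0\|_\infty$, with $x_0$ at either of two opposite corners, lie in $\F$. They show that $\cR(T,B)\ge1/2$. Since $\Psi\le T$, we may assume that $T$ exceeds a large constant.

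Use Definition \ref{def} with $\Gamma=\Psi(T,B)/2\ge\sqrt T/2$, and put $\gamma=1/(3(d+2))$. Then
\begin{equation}\label{eq:setup}
\tau_B<T,\qquad s_m\le(\ell/\Gamma)^{1/(d+2)}\le T^{-\gamma}\quad(m\ge1).
\end{equation}
Let $M=B-1$. Call $m\in\{0,\dots,M\}$ \emph{plain} if $s_m/2<r_m$, and put $\iota(m)=m$ in that case. Otherwise let $\iota(m)\in\{1,\dots,m\}$ be the first $i$ with $r_i\le s_m/2$. The index $0$ is plain. If $z=0$, then $s_m=r_m$, so every index is plain.

Apply Lemma \ref{lem:weights} with $\theta=1/12$ if $z=0$, and with $\theta=\min\{1/12,z/2\}$ otherwise. The constant $\Lambda\ge16G^8$ will be chosen last, and \emph{the constants hidden in this subsection do not depend on it}. Suppose, for a contradiction, that
\begin{equation}\label{eq:suppose}
\sup_{\F}\E R(T)\le\Gamma\Lambda^{-3/2}.
\end{equation}

For $0\le m\le M$, define a radius, a deadline and an event by
\[
\rho_m=\up{r_m/w_m},\qquad u_{m+1}=\tau_{m+1}(w_m/\Lambda)^{3/2},\qquad U_m=\{W_{\rho_m}(t_m)\le\rho_m^{-2}\}.
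\]
Let $\cH_m$ be the event that $t_i\le u_i$ and $U_i$ holds for all $1\le i\le m$. Both $U_0$ and $\cH_0$ are sure events. From $\tau_ir_{i-1}^{z-d}=r_i^{-d-2}$ we get, for every $h$,
\begin{equation}\label{eq:density}
u_i\,\rho_{i-1}^{z-d}h^{d+2}\le w_{i-1}^{d+3/2}(h/r_i)^{d+2}.
\end{equation}

\begin{lemma}\label{lem:radius}
For $1\le m\le M$, $\ \Pr(\cH_{m-1},\ t_m\le u_m,\ U_m^c)\lesssim w_m^{-\theta}$.
\end{lemma}

\begin{proof}
For $i=m$ and $h=\rho_m$, the right side of \eqref{eq:density} is $\lesssim w_m^{-1/2}$. Lemma \ref{lem:local}, with $h'=\rho_{m-1}$ and $u=u_m$, bounds the probability by $\mathcal O(w_m^{-1/6})$.
\end{proof}

\begin{lemma}\label{lem:deadline}
Under \eqref{eq:suppose}, for $0\le m\le M$, $\ \Pr(\cH_m,\ t_{m+1}>u_{m+1})\lesssim w_m^{-\theta}$.
\end{lemma}

\begin{proof}
Write $w=w_m$, $u=u_{m+1}\ge1$, $\sigma=s_m/2$ and $h=\up{\sigma w^{-5/4}}$. Let $\Pr^+$ be the joint law when rewards come from $\mu_h^+$. For a fixed spine, the event
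\[
E_0=\{t_{m+1}>u,\ W_h(u)\le u/4\}
\]
lies in $\cG_m$. On $E_0$, at least $u/4$ plays fall outside $D(Q_h)$. The regret under $\mu_h^+$ is then at least $uh/8\ge w^{1/4}\Gamma\Lambda^{-3/2}/16$. By \eqref{eq:suppose},
\begin{equation}\label{eq:peak}
\Pr^+(E_0)\le16w^{-1/4}.
\end{equation}

\emph{The plain case.} Here $h\le2w^{-1/4}\rho_m\le\rho_m$, so $\rho_m^{z-d}h^d\le2w^{-1/4}$. Lemma \ref{lem:local} gives
\[
\Pr\big(U_m,\ W_h(t_{m+1}\wedge u)>u/4\big)\lesssim w^{-1/12}.
\]
On $U_m$ we have $h^2W_h(t_m)\le1$. Hence $\Pr(U_m\cap E_0)^2\le e\,\Pr^+(E_0)$ by Lemma \ref{lem:change}. Together with \eqref{eq:peak}, this proves the claim.

From now on $m$ is not plain, so $z>0$ and $m\ge1$. Write $\iota=\iota(m)$ and $X_i=X_i(\sigma)$. Then $X_\iota=(\sigma/r_\iota)^{d+2}$ and $X_m<\ell$. By \eqref{eq:setup}, $h\le T^{-\gamma}/w$, and so
\begin{equation}\label{eq:many}
e^{\gamma\ell}h^z\le e\,w^{-z}.
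\end{equation}

\emph{Step 1: the first $\iota$ batches.} Put
\[
F=\{h^2W_h(t_{\iota-1})\le1,\ \ h^2W_h(t_\iota)\le\gamma X_\iota\}.
\]
We have $\sigma<r_{\iota-1}$, $w_{\iota-1}\le G^2w$ and $w^{1/4}\ge2G^2$. Hence $h\le\rho_{\iota-1}$, and the first condition in $F$ holds on $\cH_m$. For $i=\iota$, the right side of \eqref{eq:density} is $\lesssim w^{-1/2}X_\iota$. So Lemma \ref{lem:local} gives $\Pr(\cH_m\setminus F)\lesssim w^{-1/6}$. It remains to bound $\Pr(E\cap F)$, where
\[
E=\{t_i\le u_i\text{ for }1\le i\le m,\ \ t_{m+1}>u\}.
\]
The definition of $E$ does not involve the spine.

\emph{Step 2: a peak that is shown only briefly goes unnoticed.} Let $\wt\Pr$ be the joint law under the following auxiliary environment. The mean is $\mu_h^+$ for the first $\lfloor\gamma\ell h^{-2}\rfloor$ plays in $D(Q_h)$ made in batch $\iota$ or later. It is $\mu$ for all other plays. The squared shifts from $\mu$ sum to at most $\gamma\ell$.

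Fix the tree. For $Q\in\cC_h$, let $\cL_Q$ be the likelihood ratio of this environment against $\mu$ when $Q_h=Q$. Let $F_Q\in\cG_{\iota-1}$ be the corresponding event $F$. Under $\mu$, we have $\E[\cL_Q\mid\cG_{\iota-1}]=1$ and $\E\cL_Q^2\le e^{\gamma\ell}$.

If $D(Q)$ and $D(Q')$ are disjoint, the two shifts never occur in the same round. Then $\cL_Q\cL_{Q'}$ is itself a likelihood ratio, with conditional mean one. So the centered variables $\mathbf 1_{F_Q}(\cL_Q-1)$ are orthogonal for such pairs. Given the tree, Cauchy--Schwarz yields
\[
\big|\wt\Pr(E\cap F)-\Pr(E\cap F)\big|
=\bigg|\E\bigg[\frac{\mathbf 1_E}{|\cC_h|}\sum_{Q\in\cC_h}\mathbf 1_{F_Q}(\cL_Q-1)\bigg]\bigg|
\le\Big(\frac{9^de^{\gamma\ell}}{|\cC_h|}\Big)^{1/2}\lesssim w^{-z/2},
\]
where the last step uses \eqref{eq:many}. The same bound holds after averaging over the tree.

\emph{Step 3: the policy cannot concentrate on the peak in time.} Put $I_i=h^2(W_h(t_i)-W_h(t_{\iota-1}))$. For $i=\iota+n\le m$ with $n\ge1$, let
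\[
O_i=\{I_{i-1}\le\gamma X_{i-1},\ \ I_i>\gamma X_i,\ \ t_i\le u_i\}.
\]
For a fixed spine, $O_i\in\cG_{i-1}$. Since $r_{i-1}\le\sigma$, we have $\tau_i\sigma^{z+2}\le(\sigma/r_i)^{d+2}=X_ie^{-X_{i-1}}$. Also $w_{i-1}\le G^nw$. By \eqref{eq:crude},
\[
\Pr(O_i)\lesssim u_ih^{z+2}/X_i\lesssim G^{3n/2}w^{-1/2}e^{-X_{i-1}}.
\]
Lemma \ref{lem:change} and $X_{i-1}\ge2^{n-1}$ now give
\[
\wt\Pr(O_i)^2\le e^{\gamma X_{i-1}}\Pr(O_i)\lesssim4^{-n}w^{-1/2}.
\]
Hence $\sum_i\wt\Pr(O_i)\lesssim w^{-1/4}$. Similarly, let $O=\{W_h(u)>u/4\}$. By \eqref{eq:crude} and \eqref{eq:many}, $\wt\Pr(O)^2\le e^{\gamma\ell}\Pr(O)\lesssim w^{-z}$.

\emph{Step 4: comparison with the true peak.} Let $E_1=(E\cap F)\setminus(O\cup\bigcup_iO_i)$. Then $E_1\subset E_0$, and $E_1\in\cG_m$ for a fixed spine. On $E_1$, induction gives $I_i\le\gamma X_i$ for $\iota\le i\le m$, so $I_m<\gamma\ell$. The auxiliary environment has therefore shown the peak at every play of batches $\iota,\dots,m$.

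Up to time $t_m$, it thus differs from $\mu_h^+$ only at the plays in $D(Q_h)$ before batch $\iota$. On $F$ there are at most $h^{-2}$ of these. By Lemma \ref{lem:change} and \eqref{eq:peak},
\[
\wt\Pr(E_1)^2\le e\,\Pr^+(E_0)\lesssim w^{-1/4}.
\]
Adding the bounds of the four steps gives $\mathcal O(w^{-1/8}+w^{-z/2})$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Since $w_M=\Lambda$, we have $u_B=\tau_B<T=t_B$. So in every outcome, one of the conditions
\[
t_1\le u_1,\quad U_1,\quad t_2\le u_2,\quad\dots,\quad U_M,\quad t_B\le u_B
\]
is the first to fail. Lemmas \ref{lem:radius}, \ref{lem:deadline} and \ref{lem:weights} give $1\lesssim\sum_mw_m^{-\theta}\le4\Lambda^{-\theta}$. This is false for a large enough $\Lambda=\Lambda(d,z)$. For that $\Lambda$ no policy satisfies \eqref{eq:suppose}, and so $\cR(T,B)\ge\frac12\Lambda^{-3/2}\Psi(T,B)$.
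\end{proof}

\section{Conclusion}

The minimax regret of batched Lipschitz bandits has order $\Psi(T,B)$ for every horizon and every number of batches. Adaptive grids gain at most a constant factor over static ones. All logarithms in the rate come from the difference between locating the near-optimal region and naming one good arm in it, and this difference disappears at zooming dimension zero. We have not optimized the constants. They are large, and their true dependence on $d$ and $z$ remains open.

\appendix

\section{Proof of Theorem \ref{thm:closed}}

Put $a_m=\log(r_m\Gamma^{1/(z+1)})$ and $b_m=\log(s_m\Gamma^{1/(z+1)})$. By Lemma \ref{lem:profile}, both sequences are nonincreasing and $0\le a_m\le b_m$. Definition \ref{def} becomes
\begin{equation}\label{eq:rec}
a_0=b_0=\frac{\log\Gamma}{z+1},\qquad(d+2)a_{m+1}=(d-z)a_m+b_m,
\end{equation}
and
\begin{equation}\label{eq:stop}
Ts_m\le\Gamma\iff b_m\le\frac{z+2}{z+1}\log\Gamma-\log T.
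\end{equation}

Only $\Gamma\ge\sqrt T$ matters. Let $g=(\log\ell)/(d+2)$. We claim that for $1\le m\le B-1$,
\[
a_m=\eta^ma_0+(1-\eta^{m-1})\frac g{z+1},\qquad b_m=a_m+g.
\]
The formula for $a_m$ follows from \eqref{eq:rec} and the claim for $m-1$, or from $a_0=b_0$ when $m=1$. With the hypothesis of the theorem, it gives
\[
a_{m-1}-a_m\ge\frac{\eta^{m-1}\log\Gamma}{d+2}-g\ge g.
\]
Thus $e^gr_m\le r_{m-1}$. For $h<e^gr_m$ we then have $X_{m-1}(h)=0$ and $X_m(h)<\ell$, whereas $X_m(e^gr_m)\ge\ell$. So $s_m=e^gr_m$, which proves the claim.

For $m=B-1$, condition \eqref{eq:stop} now reads
\[
(z+2-\eta^{B-1})\log\Gamma\ge(z+1)\log T+(z+2-\eta^{B-2})g.
\]
This is $\Gamma\ge T^{\alpha_B}\ell^{\beta_B}$. \qed

\section{Proof of Theorem \ref{thm:batches}}

For $z=0$, Theorem \ref{thm:closed} and $\Psi(T,1)=T$ give $\log(\Psi(T,B)/\sqrt T)\asymp\eta^B\log T$. Part 3 then follows from Theorem \ref{thm:main}.

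Let $z>0$. Put $\ell_1=\ell$ and $\ell_{j+1}=\log\ell_j$, so that $\ell_j\asymp L_j$ for each fixed $j$. Take $\Gamma=AT^{\frac{z+1}{z+2}}$ with $A>1$ and $\Gamma\le T$. Then $b_0\asymp\ell_1$. Let $H(u)$ be the first $m$ with $b_m\le u$. For $m<0$, put $a_m=a_0$ and $X_m\equiv0$.

\begin{lemma}\label{lem:hit}
Let $0<u'\le u$.
\begin{enumerate}
\item If $\ell_j\ge1$ and $u'\ge4\ell_{j+1}$, then $H(u')\le H(u)+\kappa_j\log(2u/u')+2j$.
\item If $j$ is fixed, $T$ is large, $u<b_0$ and $u\le\ell_j/(4(d+2))$, then $H(u')\ge H(u)+\kappa_j\log\frac{u}{(d+2)u'}-j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_0=H(u)$, which we may assume is finite.

For part 1, let $m\ge j$ and $h=r_{m-j+1}\ell_j^{1/(d+2)}$. Then $X_{m-j+1}(h)\ge\ell_j$, so $X_m(h)\ge\ell$. This gives $b_m\le a_{m-j+1}+\ell_{j+1}$, which is trivial for $m<j$. By \eqref{eq:rec}, \eqref{eq:eta} and induction,
\[
a_m\le u\,\eta_j^{m-m_0-j+1}+\ell_{j+1}\qquad(m\ge m_0),
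\]
where the first $j$ cases follow from $a_m\le u$. Hence $b_m\le u\,\eta_j^{m-m_0-2j+2}+2\ell_{j+1}$ for $m\ge m_0+j-1$. Part 1 follows.

For part 2, we first show that $b_m\ge a_{m-j+1}$ for $m\ge m_0$. This is clear for $j=1$. Suppose that $j\ge2$ and that it fails. Then $X_{m-j+1}(s_m)=0$. For every $i$ we have $(s_m/r_i)^{d+2}\le e^{(d+2)u}\le\ell_{j-1}^{1/4}$. For large $T$, induction then gives
\[
X_{m-j+1+n}(s_m)\le\ell_{j-n}^{1/2}\qquad(1\le n\le j-1).
\]
So $X_m(s_m)<\ell$. This is impossible, because $b_m<b_0$ means $s_m<1$.

Next, $m_0\ge1$, and $a_m\ge a_{m_0}\ge b_{m_0-1}/(d+2)>u/(d+2)$ for $m\le m_0$. By \eqref{eq:rec}, \eqref{eq:eta} and induction,
\[
a_m\ge\frac u{d+2}\,\eta_j^{m-m_0+j}\qquad(m>m_0-j).
\]
Part 2 follows since $b_m\ge a_m$.
\end{proof}

Fix $j$. By part 1 of the lemma, $H$ changes by $\mathcal O(1)$ between any two fixed multiples of $\ell_j$, and likewise of $\ell_{j+1}$. After such changes of the endpoints, both parts apply. Therefore
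\[
H(u')-H(u)=\kappa_j\log(u/u')+\mathcal O(1)\qquad\text{whenever }L_{j+1}\lesssim u'\le u\lesssim L_j.
\]
Start from $H(b_0)=0$ and add these increments. For $L_{j+1}\lesssim u\lesssim L_j$, we get
\begin{align}
H(u)&=\sum_{i<j}\kappa_i(L_{i+1}-L_{i+2})+\kappa_j(L_{j+1}-\log u)+\mathcal O(1)\notag\\
&=\sum_{i\le j}(\kappa_i-\kappa_{i-1})(L_{i+1}-\log u)+\mathcal O(1),\label{eq:H}
\end{align}
uniformly in $\Gamma$.

By \eqref{eq:stop}, the first $m$ with $Ts_m\le\Gamma$ is $H(\frac{z+2}{z+1}\log A)$. By Theorem \ref{thm:main}, $B^*(T,A)-1$ lies between the values of this index at $2cA$ and at $A/c$. For large $A$, these replacements change $\log\log A$ by $\mathcal O(1)$. If a budget exceeds $T$, its index is zero and the claimed sum is $\mathcal O(1)$. Otherwise, $A\ge L_J$ places $\log A$ in $[L_{j+1},L_j]$ for some $j\le J$, and \eqref{eq:H} gives part 1 of the theorem.

The lower bound in part 2 follows from $B^*(T,A)\ge B^*(T,L_J)$. For the upper bound, let $j_*$ be the last $j$ with $\ell_j\ge1$. Apply part 1 of Lemma \ref{lem:hit} with $u=4\ell_j$ and $u'=4\max\{\ell_{j+1},1\}$, for $J<j\le j_*$. This gives
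\[
H(4)\le H(4\ell_{J+1})+\sum_{j=J+1}^{j_*}\big(\kappa_j\log(2\ell_j)+2j\big).
\]
We have $\kappa_j\le j\kappa_1$, $\ell_{j+1}\le\ell_j/2$ and $j_*=\mathcal O(\log^*T)$. So the sum is $\mathcal O(L_{J+2})$. Taking $A_0\ge ce^4$ and using \eqref{eq:H} for $H(4\ell_{J+1})$ completes the proof. \qed

\end{document}
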